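# Time Uniform Large Deviations for Interacting Particle Systems. Applications to the Lifetime of Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the bootstrap particle filter, run on a fixed observation record with uniformly bounded normalized likelihoods. Del Moral and Guionnet found its large deviation rate function $H_n$ at a fixed time $n$. We prove that $H_n$ bounds the deviations at all times with one constant, below an explicit level and up to a term linear in $n$. No mixing, ergodicity or drift condition is used.

When the smoothing laws are not asymptotically singular with respect to the predictors, we deduce the exact time uniform exponent of small errors, and a necessary and sufficient condition for it to be positive. For stationary ergodic models with positive exponents, we find the exact exponential order of the first time at which the error on a test function exceeds a small level. For an unobserved Gaussian autoregression the exponent vanishes. There the time uniform speed is $N/\log N$, and we compute the constant.

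Keywords: Large deviations, Interacting particle systems, Non linear filtering, Filter stability, Exit times.
A.M.S. codes: 60F10, 60G35, 65C35, 93E11.

## 1 Introduction

### 1.1 Background and motivations

A particle filter replaces the conditional law of a hidden signal by the empirical measure of $N$ interacting particles. Del Moral and Guionnet [6] proved that at each fixed time $n$ this measure satisfies a large deviation principle (LDP) with an explicit rate function $H_n$. Dawson and Del Moral [2] treated the strong topology. The long time behavior was left aside in [6]. It is the relevant regime whenever a filter runs for many more steps than it has particles.

The available long time results give sufficient conditions, with constants that are not sharp. Under uniform mixing conditions there are time uniform moment bounds [7] and exponential inequalities [8]; see [13] for continuous time. On non compact spaces, asymptotic variances are bounded in [10], [15], and moments of the error in [5].

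The closest work is that of Del Moral and Gerber [4]. When the likelihoods confine the particles, they show that $O(\log T)$ particles keep the Kolmogorov distance to the filter below a given level during $T$ steps. Gerber [12] showed, for a linear Gaussian model, that the order $\log T$ cannot be improved.

We address three questions.

- Does $H_n$ still give the exponent when $n$ is much larger than $N$?
- For which models is the convergence exponential uniformly in time?
- What is the constant in front of $\log T$?

For small random perturbations of a dynamical system, such questions belong to the theory of Freidlin and Wentzell [11], which relies on compactness and on attracting sets. Neither is assumed here. We use instead the fact that the filtering equation maps segments to segments. As a consequence, under a suitable non degeneracy condition, a deviation can be reached at almost the price of its last few steps, whatever was paid before.

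### 1.2 Description of the model; Statement of the results

Let $E$ be a Polish space and $\mathbf M_1(E)$ the set of its probability measures. A *test function* is a measurable $f:E\to[0,1]$. We put $\|\mu-\nu\|=\sup_f(\mu f-\nu f)$, the supremum being over test functions. Relative entropy is denoted by $I(\mu|\nu)$.

We are given a law $\eta_0$, Markov kernels $K_n$, and bounded measurable potentials $G_n>0$. Set

$$Q_n(x,dy)=G_{n-1}(x)K_n(x,dy),\qquad \phi_n(\mu)=\frac{\mu Q_n}{\mu(G_{n-1})},\qquad \eta_n=\phi_n(\eta_{n-1}).$$

We normalize the potentials so that $\eta_n(G_n)=1$. Throughout the paper we assume

**(A)** There is $a<\infty$ such that $G_n\le a$ for all $n$.

The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\eta_0$. Given the past $\mathcal F_{n-1}$, the particles $\xi_n^i$ are independent with law $\phi_n(\eta^N_{n-1})$, where $\eta_n^N=\frac1N\sum_i\delta_{\xi_n^i}$. The error is

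$$e_n(f)=\eta_n^Nf-\eta_nf.$$

It is convenient to add a time $-1$, at which all measures equal one fixed Dirac mass, with $G_{-1}=1$ and $K_0(x,\cdot)=\eta_0$.

A *path* is a sequence $(\mu_j)$ in $\mathbf M_1(E)$. Its step $j$ has *cost* $i_j=I(\mu_j|\phi_j(\mu_{j-1}))$. The rate function of [6, Theorem 2.7] is

$$H_n(\mu)=\inf\{i_0+\dots+i_n:\ \mu_n=\mu\}.$$

We write $H_n(D)=\inf_DH_n$ and

$$V(\epsilon)=\inf_{n\ge0}H_n\big(\{\mu:\|\mu-\eta_n\|>\epsilon\}\big).$$

Let $Q_{k,n}=Q_{k+1}\cdots Q_n$ and $\phi_{k,n}=\phi_n\circ\dots\circ\phi_{k+1}$, and put $h_{k,n}=Q_{k,n}1$. In filtering, $h_{k,n}$ is the density of the smoothing law at time $k$ with respect to the predictor $\eta_k$. Define

$$\Lambda(b)=\inf_{k\le n}H_k\big(\{\mu:\mu(h_{k,n}\wedge1)<b\}\big),\qquad \Lambda=\sup_{b>0}\Lambda(b),\qquad \kappa=\inf_{k\le n}\eta_k(h_{k,n}\wedge1).$$

Thus $\Lambda$ is the least cost of losing nearly all the states that later observations will favor. The inequality

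$$V(\epsilon)\le\Lambda(\kappa-\epsilon)\le\Lambda\qquad(0<\epsilon<\kappa)\tag{1}$$

follows by using $1-h_{k,n}\wedge1$ as a test function. This motivates the condition

**(B)** $\kappa>0$.

Condition (B) does not imply ergodicity. For instance, $\kappa=1$ for every signal when the observations carry no information.

A *polyhedron* is a set $\{\mu:\mu f_i>c_i,\ 1\le i\le q\}$ with bounded measurable $f_i$. Our main result is the following.

**Theorem 1.1** *Assume (A).*

1. *Let $0<v<\Lambda$ and $\delta>0$. There is $C<\infty$, and for each $N$ a decreasing sequence of events $\Omega_n$, such that for all $N$, all $n$ and all polyhedra $D$,*
$$P(\Omega_n^c)\le Cne^{-Nv},\qquad P\big(\Omega_n\cap\{\eta_n^N\in D\}\big)\le Ce^{-N\min(v,\,H_n(D)-\delta)}.\tag{2}$$
2. *If $V(\epsilon)\le\Lambda$, and in particular for every $\epsilon\in(0,\kappa)$,*
$$\lim_{N\to\infty}\frac1N\log\ \sup_{n,f}\frac{P(e_n(f)>\epsilon)}{n+1}=-V(\epsilon),\tag{3}$$
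*the supremum being over all times and all test functions.*

*If $\inf_{k,n,x}h_{k,n}(x)>0$, then $\Lambda=\infty$, the events $\Omega_n$ can be taken sure, and (3) holds for all $\epsilon$, also without the divisor $n+1$.*

In general the divisor cannot be removed (Example 1).

To decide when $V$ is positive, we measure how the filter forgets a contamination. For $p\in[0,1]$ let

$$\beta(m,p)=\sup\Big\{\big\|\phi_{k,k+m}\big(\tfrac12\eta_k+\tfrac12\nu\big)-\eta_{k+m}\big\|:\ k\ge0,\ \nu\ll\eta_k,\ p\,\tfrac{d\nu}{d\eta_k}\le1\Big\}.$$

Define the tower function by $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$.

**Theorem 1.2** *Assume (A) and (B). The following are equivalent.*

- (a) *For every $\epsilon>0$ there are $c,C>0$ such that $P(e_n(f)>\epsilon)\le C(n+1)e^{-cN}$ for all $N$, $n$ and test functions $f$.*
- (b) *$V(\epsilon)>0$ for every $\epsilon>0$.*
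- (c) *For every $\epsilon>0$ there is $r>0$ such that any path with $\sup_ji_j\le r$ satisfies $\sup_n\|\mu_n-\eta_n\|\le\epsilon$.*

*They hold if $\beta(m,0)\to0$ as $m\to\infty$. Conversely, they imply that for every $\epsilon>0$ there is $c>0$ such that*

$$\beta\big(m,1/\operatorname{tow}(\lfloor cm\rfloor)\big)\le\epsilon\qquad\text{for all large }m.\tag{4}$$

So uniform forgetting is necessary for exponential convergence, except for contaminations whose density exceeds a tower of exponentials. The linear height of the tower is optimal (Example 2).

The next result concerns stationary models.

**(S)** There is an ergodic measure preserving map $\sigma$ of a probability space such that $G_n=G(\sigma^n\omega)$, $K_n=K(\sigma^n\omega)$ and $\eta_n=\eta(\sigma^n\omega)$, for measurable $G$, $K$, $\eta$. Condition (A) holds with a non random $a$.

For a test function $f$, let

$$\tau_N=\inf\{n:|e_n(f)|>\epsilon\},\qquad V_f(\epsilon)=\inf_nH_n\big(\{\mu:|\mu f-\eta_nf|>\epsilon\}\big).$$

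**Theorem 1.3** *Assume (S), and fix $f$ and $\epsilon>0$. Then $V_f(\epsilon)$ is almost surely constant. For almost every $\omega$ for which (b) holds and $V_f(\epsilon)<\Lambda$,*

$$\frac1N\log\tau_N\longrightarrow V_f(\epsilon)\qquad\text{in probability.}$$

Under (B) and (b), the inequality $V_f(\epsilon)<\Lambda$ holds for all small $\epsilon$, provided $f$ is not $\eta_0$-almost surely constant. Indeed $\Lambda>0$ by (1), while $V_f(\epsilon)\to0$ as $\epsilon\to0$. The number of particles needed to keep the error on $f$ below $\epsilon$ during $T$ steps is then $(1+o(1))\log T/V_f(\epsilon)$.

Finally, geometric ergodicity of the signal does not imply (a), even without selection.

**Theorem 1.4** *Let $E=\mathbb R$, $G_n=1$, $\eta_0=\mathcal N(0,1)$ and $K_n(x,\cdot)=\mathcal N(\theta x,1-\theta^2)$, with $0<\theta<1$. For $0<\epsilon<1$,*

$$\lim_{N\to\infty}\frac{\log N}{N}\,\log\ \sup_{n,f}P(e_n(f)>\epsilon)=-4\log(1/\theta)\,\big(\arcsin\sqrt\epsilon\big)^2 .$$

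We do not know whether (3) remains true when $V(\epsilon)>\Lambda$.

Section 2 proves Theorem 1.1 and deduces an LDP in the joint limit $N,n\to\infty$. Section 3 proves Theorem 1.2. Section 4 discusses the assumptions in filtering problems and proves Theorems 1.3 and 1.4.

## 2 Time Uniform Large Deviations

We first record an elementary estimate. For a path $(\mu_j)$, put $z_{k,n}=\prod_{j=k}^{n-1}\mu_j(G_j)$. Then

$$z_{k,n}\,\mu_nf-\mu_kQ_{k,n}f=\sum_{j=k+1}^nz_{k,j}\big(\mu_j-\phi_j(\mu_{j-1})\big)(Q_{j,n}f).$$

By (A) and Pinsker's inequality, every test function $f$ satisfies

$$|z_{k,n}\,\mu_nf-\mu_kQ_{k,n}f|\le a^{n-k}\sum_{j=k+1}^n\sqrt{i_j}.\tag{5}$$

Using (5) for $f$ and for $1$ gives

$$\|\mu_n-\phi_{k,n}(\mu_k)\|\le\frac{2a^{n-k}}{\mu_k(h_{k,n})}\sum_{j=k+1}^n\sqrt{i_j}.\tag{6}$$

### 2.1 The Mean Path of a Conditioned System

The next lemma adapts Csiszár's argument for convex sets [1] to the interacting system.

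**Lemma 2.1** *Let $A\in\mathcal F_n$ have probability $e^{-Nr}>0$. Suppose that, on $A$, the variable $\log\eta_{j-1}^N(G_{j-1})$ stays in a fixed interval of length $\Delta_j$, for $1\le j\le n$. Put $\Delta_0=0$. Then the path $\mu_j=E[\eta_j^N\,|\,A]$ has costs $i_j\le c_j+\Delta_j$, where $c_j\ge0$ and $\sum_{j=0}^nc_j\le r$.*

**Proof:**
Let $P'=P(\cdot|A)$, and let $P'_j$ be the conditional law of $\xi_j$ given $\mathcal F_{j-1}$ under $P'$. The chain rule gives

$$Nr=I(P'|P)=\sum_{j=0}^nE'\,I\big(P'_j\,\big|\,\phi_j(\eta^N_{j-1})^{\otimes N}\big).$$

Entropy relative to a product measure dominates the sum of the marginal entropies. By joint convexity, the term of index $j$ is therefore at least $Nc_j$, where

$$c_j=I(\mu_j|\rho_j),\qquad\rho_j=E'\phi_j(\eta_{j-1}^N).$$

Suppose that $u\le\eta^N_{j-1}(G_{j-1})\le ue^{\Delta_j}$ on $A$. Then $\mu_{j-1}(G_{j-1})\le ue^{\Delta_j}$, and so

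$$\rho_j\le u^{-1}\mu_{j-1}Q_j\le e^{\Delta_j}\phi_j(\mu_{j-1}).$$

Hence $i_j\le c_j+\Delta_j$. ■

The losses $\Delta_j$ add up over time, and making them all small would require splitting $A$ into exponentially many pieces. The next subsection shows that only a bounded number of them matter.

### 2.2 Discarding the Cost of the Remote Past

Let $\ell(o,o')$ be the relative entropy between the two point laws with odds $o$ and $o'$:

$$\ell(o,o')=\frac o{1+o}\log\frac o{o'}+\log\frac{1+o'}{1+o}.$$

We have

$$\ell(o,o')\le o\log^+\frac o{o'}+(o'-o)^+,\qquad \ell(o,o')\le\frac18\log^2\frac o{o'}.\tag{7}$$

The second bound holds because $\ell$ is a Bregman divergence of $x\mapsto\log(1+e^x)$, whose second derivative is at most $1/4$.

Given a path $(\mu_j)$ and numbers $o_j>0$, consider the mixed path

$$\nu_j=\frac{\eta_j+o_j\mu_j}{1+o_j}.$$

Since $\eta_{j-1}Q_j=\eta_j$,

$$\phi_j(\nu_{j-1})=\frac{\eta_j+o_j'\,\phi_j(\mu_{j-1})}{1+o_j'},\qquad o_j'=o_{j-1}\,\mu_{j-1}(G_{j-1}).$$

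Labelling the two components can only increase relative entropy. Therefore

$$I(\nu_j|\phi_j(\nu_{j-1}))\le\ell(o_j,o'_j)+(o_j\wedge1)\,i_j.\tag{8}$$

**Lemma 2.2** *Let $b\in(0,1]$, $M<\infty$ and $\delta>0$. There is an integer $m\ge1$, depending only on $a,b,M,\delta$, with the following property. Suppose that a path $\mu_0,\dots,\mu_n$ satisfies*

- *$i_j\le M$ for all $j\le n$, and $\sum_{j>n-m}i_j\le M$;*
- *$\mu_j(h_{j,l})\ge b$ whenever $j<n$ and $j\le l\le j+m$.*

*Then*

$$H_n(\mu_n)\le\delta+\sum_{j>n-m}i_j.$$

**Proof:**
Choose $s\in(0,1)$ such that

$$2s\big(\log(2/b)+a+M\big)+s\le\delta/2.$$

Next choose $L\ge2$ such that $u=(L-1)^{-1}\log(2/(bs^2))$ satisfies $(L-1)u^2/8\le\delta/2$. Finally choose $m\ge L$ such that

$$La^L\big(M/\lfloor m/L\rfloor\big)^{1/2}\le b/2.$$

There is nothing to prove if $n<m$. Otherwise, the last $m$ steps contain a block $k+1,\dots,k+L$ of total cost at most $M/\lfloor m/L\rfloor$. By (5) with $f=1$,

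$$z_{k,k+L}\ge\mu_k(h_{k,k+L})-b/2\ge b/2.$$

We build a new path ending at $\mu_n$, in three stages.

*Up to time $k$*, take the mixed path with $o_j=s2^{j-k}$. As $G_j=h_{j,j+1}$, we have $bo_j/2\le o_j'\le ao_j/2$ for $1\le j\le k$. By (7) and (8), step $j$ costs at most $o_j(\log(2/b)+a+M)$. This also holds for $j=0$, by convexity. The total is at most $2s(\log(2/b)+a+M)$.

*For $k<j<k+L$*, take $o_j=e^uo_j'$. Step $j$ costs at most $i_j+u^2/8$. At the end of this stage,

$$o'_{k+L}=s\,e^{u(L-1)}z_{k,k+L}\ge1/s.$$

*From time $k+L$ on*, take $\nu_j=\mu_j$. Since $\phi_{k+L}(\nu_{k+L-1})\ge(1+s)^{-1}\phi_{k+L}(\mu_{k+L-1})$, step $k+L$ costs at most $i_{k+L}+s$. Each later step $j$ costs $i_j$.

The total cost is at most $\delta+\sum_{j>k}i_j$, and $k\ge n-m$. ■

### 2.3 A Local Lower Bound

The lower bound uses the usual change of measure. We need constants that do not depend on the starting time.

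Fix a countable algebra generating the Borel sets. Let $\mathcal W$ be the countable set of simple functions over this algebra with positive rational values. For $k\ge-1$ and $w=(w_1,\dots,w_m)\in\mathcal W^m$, define a path by

$$\mu^w_k=\eta_k,\qquad\mu_{k+j}^w\ \propto\ w_j\cdot\phi_{k+j}(\mu^w_{k+j-1})\quad(1\le j\le m).$$

Let $S_k(w)$ be the total cost of these $m$ steps.

**Lemma 2.3**

1. *Consider $m$ steps of a path started from $\eta_k$, with finite total cost $S$ and endpoint $\mu$. For every $\delta>0$ there is $w\in\mathcal W^m$ with $S_k(w)\le S+\delta$ and $\|\mu^w_{k+m}-\mu\|\le\delta$.*
2. *Fix $w\in\mathcal W^m$, $\delta>0$ and $q\ge1$. There are $\gamma>0$, $R$ and $N_0$, depending only on $a,w,\delta,q$, with the following property. For every $k\ge-1$ and all test functions $f_1,\dots,f_q$, there is a set $\mathcal T$ of at most $R$ test functions such that, for $N\ge N_0$,*
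$$P\Big(\max_i|\eta^N_{k+m}f_i-\mu^w_{k+m}f_i|\le\delta\ \Big|\ \mathcal F_k\Big)\ge e^{-N(S_k(w)+\delta)}$$
*on the event $\{\max_{g\in\mathcal T}|e_k(g)|\le\gamma\}$.*

**Proof:**
1. Suppose $I(\mu|\rho)<\infty$. Truncate $d\mu/d\rho$ above and below, and approximate the result boundedly in $L^1(\rho)$. This gives elements of $\mathcal W$ whose tilts of $\rho$ converge to $\mu$ in total variation, with convergence of the relative entropies.

For a fixed element of $\mathcal W$, the tilted law and its cost are continuous in $\rho$ for total variation. The maps $\phi_j$ are also continuous. So we may replace the last step by a tilt, then the step before it, and so on. Each replacement changes the endpoint and the total cost by at most $\delta/m$.

2. Put $R_jF=Q_{k+j}(w_jF)$. Let $P'$ be the law under which generation $k+j$ is an $N$-sample from

$$\eta^N_{k+j-1}R_j\big/\eta^N_{k+j-1}(R_j1).$$

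Conditionally on $\mathcal F_k$,

$$\frac1N\log\frac{dP'}{dP}=\sum_{j=1}^m\Big[\eta^N_{k+j}(\log w_j)-\log\eta^N_{k+j-1}(R_j1)+\log\eta^N_{k+j-1}(G_{k+j-1})\Big].$$

With $\mu^w$ in place of $\eta^N$, the right side equals $S_k(w)$. Moreover $\mu^w_{k+j}\ge c\,\eta_{k+j}$, with $c=\prod_j(\min w_j/\max w_j)$. So the limiting arguments of the outer logarithms are bounded below in terms of $w$ alone.

Let $F$ be bounded. If $\eta^N_{k+j-1}$ is close to $\mu^w_{k+j-1}$ on $R_jF$ and $R_j1$, then Chebyshev's inequality shows that $\eta^N_{k+j}F$ is close to $\mu^w_{k+j}F$ with $P'$-probability $1-O(1/N)$.

Apply this backwards, starting from the $f_i$ and the functions in the last display. We arrive at a bounded number of functions at time $k$, with norms bounded in terms of $a$ and $w$. Rescale them to form $\mathcal T$. For small $\gamma$ and large $N$, with $P'$-probability at least $1/2$, the required event occurs and $dP'/dP\le e^{N(S_k(w)+\delta/2)}$. The bound follows. ■

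### 2.4 Proof of Theorem 1.1

Choose $b\in(0,1]$ with $\Lambda(b)>v$. Decreasing $\delta$ if necessary, assume $\Lambda(b)\ge v+\delta$. Let $m$ be given by Lemma 2.2 for $b$, $M=v+\delta+\log(a/b)$ and $\delta/2$. Define

$$\Omega_n=\big\{\eta_j^N(h_{j,l}\wedge1)\ge b\ \text{ for all }0\le j<n,\ j\le l\le j+m\big\}.$$

On $\Omega_n$ we have $b\le\eta_j^N(G_j)\le a$ for every $j<n$.

Split $\Omega_n\cap\{\eta_n^N\in D\}$ according to the values of $\log\eta^N_j(G_j)$ at the last $m$ times $j<n$, using a grid of mesh $\delta/(2m)$. There are at most

$$C_0=\big(1+2m\delta^{-1}\log(a/b)\big)^m$$

cells. Let $A$ be a cell of probability $e^{-Nr}$ with $r<v$, and put $\mu_j=E[\eta_j^N|A]$.

Apply Lemma 2.1 with $\Delta_j\le\delta/(2m)$ for the last $m$ steps and $\Delta_j\le\log(a/b)$ for the others. It gives

$$i_j\le M\ \text{ for all }j,\qquad\sum_{j>n-m}i_j\le r+\delta/2.$$

Averaging preserves the inequalities that define $\Omega_n$ and $D$. Hence Lemma 2.2 applies and $\mu_n\in D$, so that $H_n(D)\le r+\delta$.

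Every cell therefore has probability at most $e^{-N\min(v,H_n(D)-\delta)}$. This is the second bound in (2).

Apply that bound to the $m+1$ polyhedra $\{\mu:\mu(h_{n,l}\wedge1)<b\}$, $n\le l\le n+m$. On each of them $H_n\ge\Lambda(b)\ge v+\delta$. Hence

$$P(\Omega_n\setminus\Omega_{n+1})\le(m+1)C_0e^{-Nv}.$$

Summing over time gives the first bound in (2).

For part 2, the upper bound is trivial if $V(\epsilon)=0$. Otherwise it follows from (2) on letting $v\uparrow V(\epsilon)$ and $\delta\downarrow0$.

For the lower bound, take $n$ and $\mu$ with $\|\mu-\eta_n\|>\epsilon$ and $H_n(\mu)<\infty$. Choose $f$ with $\mu f-\eta_nf>\epsilon$. Lemma 2.3 with $k=-1$ gives

$$\liminf_N\frac1N\log P(e_n(f)>\epsilon)\ge-H_n(\mu).$$

Optimizing over $n$ and $\mu$ proves (3). The case $\epsilon<\kappa$ is covered by (1).

Finally, if $h_{k,n}\ge b>0$ everywhere, use this $b$ in the proof. Then $\Lambda(b)=\infty$ and $\Omega_n$ is the sure event. ■

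**Corollary 2.4** *Suppose that the model is time homogeneous, that $\eta_0$ is a fixed point, and that (A) and (b) hold. Put $H_\infty=\inf_nH_n$. Let $n_N\to\infty$ with $\log n_N=o(N)$. For every polyhedron $D$ with $H_\infty(D)<\Lambda$,*

$$\lim_N\frac1N\log P(\eta^N_{n_N}\in D)=-H_\infty(D).$$

*If $E$ is compact and $\Lambda=\infty$, then $\eta^N_{n_N}$ satisfies an LDP in the weak topology, with rate function the lower semicontinuous envelope of $H_\infty$.*

**Proof:**
The upper bound is (2). For the lower bound, choose $w$, of some length $m$, with endpoint in $D$ and cost close to $H_\infty(D)$. Apply Lemma 2.3 at time $k=n_N-m$. By (2) and (b), the condition on $e_k$ holds with probability tending to one.

If $\Lambda=\infty$, the limit also holds when $H_\infty(D)=\infty$, by (2). Polyhedra defined by continuous functions form a base of the weak topology. Existence of the limit on a base gives a weak LDP [9, Theorem 4.1.11], which is a full LDP on the compact space $\mathbf M_1(E)$. ■

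## 3 A Criterion for Exponential Convergence

### 3.1 Proof of Theorem 1.2

It suffices to consider small $\epsilon$. The equivalence of (a) and (b) is then Theorem 1.1. Also (c) gives $V(\epsilon)\ge r$, hence (b).

*(b) implies (c).* Let $\epsilon<\kappa$. Take $m$ from Lemma 2.2 with $b=\kappa-\epsilon$, $M=1$ and $\delta=(V(\epsilon)\wedge1)/3$. Put $r=\delta/m$.

Suppose that a path with costs at most $r$ first satisfies $\|\mu_n-\eta_n\|>\epsilon$ at time $n$. For $j<n$ we have $\mu_j(h_{j,l})\ge\kappa-\epsilon$. The lemma gives $H_n(\mu_n)\le2\delta<V(\epsilon)$, a contradiction.

*Forgetting implies (c).* For any $\nu$,

$$\phi_{k,n}\big(\tfrac12\eta_k+\tfrac12\nu\big)-\eta_n=\frac{\nu(h_{k,n})}{1+\nu(h_{k,n})}\big(\phi_{k,n}(\nu)-\eta_n\big).\tag{9}$$

Let $\epsilon\le\kappa/2$. Choose $m$ with $(1+2/\kappa)\beta(m,0)\le\epsilon/2$, and then $r$ with $4\kappa^{-1}ma^m\sqrt r\le\epsilon/2$. Consider a path with costs at most $r$. Finiteness of the costs implies $\mu_j\ll\eta_j$ for all $j$.

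We prove $\|\mu_n-\eta_n\|\le\epsilon$ by induction. For $n<m$, use (6) with $k=-1$. For $n\ge m$, put $k=n-m$. The induction hypothesis gives $\mu_k(h_{k,n})\ge\kappa/2$. Then (9) gives $\|\phi_{k,n}(\mu_k)-\eta_n\|\le\epsilon/2$, and (6) gives $\|\mu_n-\phi_{k,n}(\mu_k)\|\le\epsilon/2$.

*(c) implies (4).* Let $r<1$ correspond to $\epsilon$ in (c). Fix $k$, an integer $T\ge0$, and a law $\nu\le\operatorname{tow}(T+1)\,\eta_k$. Consider the path that equals $\eta_j$ for $j<k$ and is proportional to

$$\eta_j+e^{-x_j}\nu Q_{k,j}\qquad(j\ge k),$$

where $(x_j)$ is non increasing. From time $k$ on, it mixes $\eta_j$ with the zero cost path $\phi_{k,j}(\nu)$, with odds $e^{-x_j}\nu(h_{k,j})$. By (7) and (8), a step $j>k$ costs at most

$$\min\Big(a^{j-k}e^{-x_j}(x_{j-1}-x_j),\ \tfrac18(x_{j-1}-x_j)^2\Big).\tag{10}$$

Put $y=T\log a+\log(1/r)$ and

$$x_{k+i}=\operatorname{tow}(T-i)+y\qquad(0\le i\le T).$$

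At time $k$ the path is bounded by $(1+e^{-y})\eta_k$, so step $k$ costs at most $r$. By the first bound in (10), step $k+i$ costs at most

$$a^Te^{-y}\,e^{-\operatorname{tow}(T-i)}\operatorname{tow}(T-i+1)=r.$$

Now $x_{k+T}=1+y$. Lower $x_j$ to zero by decrements of at most $\sqrt{8r}$, and then keep it at zero. By the second bound in (10), these steps also cost at most $r$.

The construction takes at most $C(T+1)$ steps, where $C$ depends only on $a$ and $r$. For $m\ge C(T+1)$, the path at time $k+m$ is $\phi_{k,k+m}(\frac12\eta_k+\frac12\nu)$. By (c), $\beta(m,1/\operatorname{tow}(T+1))\le\epsilon$. This is (4), with $c=1/C$. ■

The proof of exponential tightness in [6, Proposition 2.5] refines its compact sets once for each generation. The tower above is the matching mechanism: each generation can remove one exponential from the rarity of a set, at small cost.

### 3.2 Two Examples

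**Example 1** *The dependence on $n$ is needed.* Let $E=\{0,1\}$, $G(1)=2$ and $G(0)=1/2$. Let $K(1,\cdot)$ be uniform and $K(0,\cdot)=\delta_0$. Take $\eta_0(\{1\})=1/3$, which is a fixed point. Then

$$\delta_1Q^m=3\eta_0+O(2^{-m}),\qquad\delta_0Q^m=2^{-m}\delta_0.$$

So $\beta(m,0)\to0$. Since $Q^m1(1)\ge1$, we have $\kappa\ge1/3$, and (a) holds. Yet for each $N$ all the particles are eventually absorbed at $0$. Hence $\sup_nP(e_n(1_{\{0\}})>1/4)=1$.

**Example 2** *The tower is needed.* Let $E=\{0,1\}$ and $G_n=1$. Divide time into epochs $m=1,2,\dots$. At the start of epoch $m$ the signal is drawn afresh, and equals $1$ with probability $p_m=1/\operatorname{tow}(3m+2)$. It then stays constant for $m$ steps. Taking $\nu=\delta_1$ shows that $\beta(m,p_m)\ge(1-p_m)/2$.

Nevertheless (c) holds. Take a path with costs at most $r\le1$, and put $s=\mu_j(\{1\})$ and $s'=\phi_j(\mu_{j-1})(\{1\})$. Then $s\log(1/s')\le r+\log2\le2$. Hence $1/s'\ge\operatorname{tow}(i+2)$ implies $1/s\ge\operatorname{tow}(i)$.

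Throughout epoch $m$, the distance to $\eta_j$ is therefore at most $1/\operatorname{tow}(m)$. By Pinsker's inequality it is also at most $(m+1)\sqrt r$. The supremum over $m$ of the smaller of these two bounds tends to zero with $r$.

## 4 Applications to Non Linear Filtering

### 4.1 Formulation of the Problem

Let $X$ be a Markov signal with kernels $K_n$. It is observed through $Y_n=\psi(X_n)+W_n$, where the $W_n$ are independent of each other and of $X$, with a positive bounded density $g$. Fix the record $Y=y$ and take $G_n(x)\propto g(y_n-\psi(x))$. Then $\eta_n$ is the law of $X_n$ given $Y_0,\dots,Y_{n-1}$, and the particle system is the bootstrap filter.

Condition (A) holds when the predictive likelihoods $\eta_n(g(y_n-\psi))$ are bounded away from zero. If $\psi$ is bounded, it holds for every record under Cauchy or bilateral exponential noise (Examples 5 and 6 of [6]), and for bounded records under Gaussian noise. It generally fails for the unbounded records that Gaussian noise produces.

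For (B), note that

$$1-\kappa=\sup_{k\le n}\big\|\operatorname{Law}(X_k|Y_0,\dots,Y_{n-1})-\operatorname{Law}(X_k|Y_0,\dots,Y_{k-1})\big\|.$$

If $\eta_k(h_{k,n}^2)\le C$ for all $k\le n$, then $\kappa\ge3/(4C)$. This follows from $C(h\wedge1)\ge h\wedge C\ge h-h^2/(4C)$.

Under the classical mixing conditions $K_n(x,\cdot)\ge cK_n(x',\cdot)$ and $G_n(x)\ge cG_n(x')$, we have $h_{k,n}\ge c^2$ everywhere. The last assertion of Theorem 1.1 then applies.

Condition (S) covers homogeneous models started from a fixed point. It also covers a stationary ergodic pair $(X,Y)$ satisfying (A), when $\eta_0$ is the law of $X_0$ given the observations at negative times.

### 4.2 The Lifetime of the Particle Filter

We prove Theorem 1.3. The scheme of repeated attempts is that of the classical exit problem [11]. The second bound in (2), which has no factor $n$, replaces the usual return to an attractor. Write $V_f=V_f(\epsilon)$.

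By Lemma 2.3, $V_f$ is the infimum of $S_{-1}(w)$ over the countably many $w$ whose endpoint has an error greater than $\epsilon$ on $f$. It is therefore measurable in $\omega$. A path for $\sigma\omega$ becomes a path for $\omega$ when it is preceded by $\eta_0$. Hence $V_f(\omega)\le V_f(\sigma\omega)$, and $V_f$ is almost surely constant by ergodicity. We may assume that it is finite.

*Lower bound on $\tau_N$.* Take $v\in(V_f,\Lambda)$. By (2), for every $\delta>0$,

$$P(\tau_N\le T)\le C(T+1)e^{-N(V_f-\delta)}.$$

*Upper bound on $\tau_N$.* Fix $\delta>0$. By countability, there are a tilt $w$, of some length $m$, and $\delta'\in(0,\delta)$ such that the set

$$B=\big\{\omega:\ S_{-1}(w)\le V_f+\delta,\quad|\mu^w_{m-1}f-\eta_{m-1}f|>\epsilon+\delta'\big\}$$

has positive measure.

By Birkhoff's theorem, for almost every $\omega$ there is $c>0$ with the following property. For all large $T$, the interval $[0,T-m]$ contains at least $cT$ times $k$, at mutual distances at least $m$, with $\sigma^{k+1}\omega\in B$. Call these times *attempts*. We let $\delta$ run through a sequence tending to zero, so that a single null set is discarded.

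Fix such an $\omega$ satisfying the assumptions. Take $\delta$ so small that $V_f+3\delta<v<\Lambda$, and put $T=\lceil e^{N(V_f+3\delta)}\rceil$.

Apply Lemma 2.3 with $w$ and $\delta'$. Call an attempt $k$ *favorable* if $|e_k(g)|\le\gamma$ for all $g$ in the corresponding set $\mathcal T$. After a favorable attempt, the conditional probability that $|e_{k+m}(f)|>\epsilon$ is at least

$$p=e^{-N(V_f+2\delta)}.$$

Now apply (2) with tolerance $(V(\gamma)\wedge1)/2$, which is positive by (b). We obtain $P(\Omega_T^c)\to0$. We also obtain $c'>0$ such that, for every attempt $k$,

$$P\big(\Omega_T\cap\{k\text{ is not favorable}\}\big)\le Ce^{-c'N}.$$

By Markov's inequality, at least half of the attempts are favorable with probability tending to one. Conditioning successively at the favorable attempts gives

$$P(\tau_N>T)\le o(1)+(1-p)^{cT/2-1}\longrightarrow0.$$

Letting $\delta\downarrow0$ completes the proof. ■

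### 4.3 Autoregressive Signals

**Example 3** Take a model satisfying (A) and (B). Add to the signal an independent and unobserved coordinate $Z$, the stationary autoregression of Theorem 1.4. This changes neither $a$ nor $\kappa$.

Let $\nu=\eta_k(\,\cdot\,|Z>4\theta^{-m})$. Its density is at most $\exp(C\theta^{-2m})$, far below the tower in (4). The test function $1_{\{Z>2\}}$ shows that this contamination leaves an error greater than $1/4$ after $m$ steps. So (4) fails. One stable unobserved Gaussian coordinate therefore destroys time uniform exponential convergence, whatever the rest of the model.

We now prove Theorem 1.4. Write $K=K_n$ and $\eta=\eta_0$. Let $\operatorname{kl}(s|s')$ be the relative entropy of two Bernoulli laws, and put $u(s)=\arcsin\sqrt s$. Uniformly on compact subsets of $(0,1)$,

$$\operatorname{kl}(s|s')=(2+o(1))\,(u(s)-u(s'))^2\qquad\text{as }s-s'\to0.\tag{11}$$

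This geometry is familiar from the large deviations of Wright–Fisher processes [3], [14]. Here the time available to the genetic drift is set by the range of the extreme particles.

**Proof of the upper bound:**
Fix $\delta\in(0,\epsilon/2)$ and put $d_j(x)=\|\delta_xK^j-\eta\|$. Choose $J$ with $\eta(d_J)<\delta/2$. Let

$$M=\Big\lceil\frac{(1/2+\delta)\log N}{\log(1/\theta)}\Big\rceil,\qquad k=\max(n-M,-1).$$

Then $d_{M-J}(x)\to0$ uniformly on $|x|\le\sqrt N$. All the estimates below are uniform in $n$ and $f$.

Each particle has law $\eta$. So, outside an event of probability at most $2Ne^{-N/2}$, all particles of generation $k$ lie in $[-\sqrt N,\sqrt N]$. Let $A$ be the event that this holds and $e_n(f)>\epsilon$. Write $P(A)=e^{-Nr}$. We may assume $r=O(1/\log N)$, since otherwise the bound is already satisfied.

Lemma 2.1 applies with all $\Delta_j=0$. It gives a path of total cost at most $r$ with $\|\mu_n-\eta\|>\epsilon$. By (5), for large $N$ we must have $n\ge J$, and

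$$\mu_{n-J}(d_J)\ge\|\mu_{n-J}K^J-\eta\|\ge\epsilon-o(1).$$

Put $s_j=\mu_j(K^{n-J-j}d_J)$ for $k\le j\le n-J$, with the convention $s_{-1}=\eta(d_J)$. Then $s_k\le\eta(d_J)+o(1)<\delta$. The data processing inequality gives $\operatorname{kl}(s_j|s_{j-1})\le i_j$.

The sequence $(s_j)$ thus crosses $[\delta,\epsilon-\delta]$ in at most $M$ steps, each of size at most $\sqrt r=o(1)$. By (11) and the Cauchy–Schwarz inequality,

$$r\ge(2-o(1))\,\frac{(u(\epsilon-\delta)-u(\delta))^2}{M}.$$

Letting $\delta\downarrow0$ gives the upper bound. ■

**Proof of the lower bound:**
Fix $\alpha\in(u(\epsilon),\pi/2)$ and $\delta\in(0,1/2)$. Put

$$M=\Big\lfloor\frac{(1/2-\delta)\log N}{\log(1/\theta)}\Big\rfloor.$$

For large $N$, the event $\{\xi_0^1\ge N^{(1-\delta)/2}\}$ has probability at least $\exp(-N^{1-\delta})$.

Realize the particle system by uniform choices of parents and independent Gaussian innovations. The fraction $s_j$ of generation $j$ descending from $\xi^1_0$ is a Wright–Fisher chain, independent of $\xi_0^1$ and of the innovations. It moves from $s'$ to $s$ with probability at least $(N+1)^{-1}e^{-N\operatorname{kl}(s|s')}$.

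Prescribe the trajectory

$$s_0=1/N,\qquad s_1=(\log N)^{-3},\qquad s_j=\sin^2(j\alpha/M)\quad(2\le j\le M),$$

rounded up to multiples of $1/N$. For $s\ge s'$ we have $\operatorname{kl}(s|s')\le s\log(s/s')$, so the first two steps cost $o(1/\log N)$. By Taylor's formula, step $j\ge3$ costs $2(\alpha/M)^2(1+O(1/j))$. The trajectory therefore has probability at least

$$\exp\big(-(2+o(1))N\alpha^2/M\big).$$

Given the genealogy and $\xi_0^1$, each descendant at time $M$ is Gaussian, with variance at most $1$ and mean $\theta^M\xi_0^1\ge N^{\delta/2}$. With conditional probability tending to one, all of them exceed $\frac12N^{\delta/2}$. Let $f$ be the indicator of that half line. Then

$$e_M(f)\ge\sin^2\alpha-o(1)>\epsilon.$$

Letting $\delta\downarrow0$ and $\alpha\downarrow u(\epsilon)$ completes the proof of Theorem 1.4. ■

## References

[1] CSISZÁR I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* **12**, 768–793.

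[2] DAWSON D.A., DEL MORAL P. (2005). Large deviations for interacting processes in the strong topology. In *Statistical Modeling and Analysis for Complex Data Problems*, Springer.

[3] DAWSON D.A., FENG S. (1998). Large deviations for the Fleming–Viot process with neutral mutation and selection. *Stochastic Process. Appl.* **77**, 207–232.

[4] DEL MORAL P., GERBER M. (2026). A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

[5] DEL MORAL P., GERBER M., JASRA A. (2026). A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283.

[6] DEL MORAL P., GUIONNET A. (1998). Large deviations for interacting particle systems: applications to non-linear filtering. *Stochastic Process. Appl.* **78**, 69–95.

[7] DEL MORAL P., GUIONNET A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* **37**, 155–194.

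[8] DEL MORAL P., RIO E. (2011). Concentration inequalities for mean field particle models. *Ann. Appl. Probab.* **21**, 1017–1052.

[9] DEMBO A., ZEITOUNI O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

[10] DOUC R., MOULINES E., OLSSON J. (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. *Ann. Appl. Probab.* **24**, 1767–1802.

[11] FREIDLIN M.I., WENTZELL A.D. (1984). *Random Perturbations of Dynamical Systems*. Springer.

[12] GERBER M. (2025). Safety of particle filters: some results on the time evolution of particle filter estimates. arXiv:2503.21334.

[13] JOURNEL L., ROUSSET M. (2024). The particle approximation of quasi-stationary distributions: concentration bounds in the uniform case. arXiv:2412.15820.

[14] PAPANGELOU F. (2000). The large deviations of a multi-allele Wright–Fisher process mapped on the sphere. *Ann. Appl. Probab.* **10**, 1259–1273.

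[15] WHITELEY N. (2013). Stability properties of some particle filters. *Ann. Appl. Probab.* **23**, 2500–2537.
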